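\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\xs}{\widetilde{\mathbf{x}}}
\newcommand{\xh}{\widehat{\mathbf{x}}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
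\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Optimal Side Information for Compressed Sensing:\\ An Exact Rate--Distortion Formula and the Sufficiency of the Pseudo-Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal $\x\in\R^n$ must often be estimated from noisy linear measurements with the help of side information (SI) that was stored earlier. Approximate message passing with side information (AMP-SI) has been analyzed when the SI is given. In this work, we determine the best possible SI. For i.i.d.\ Gaussian matrices and Gaussian noise, we give a single-letter formula for the least squared error that can be reached with $nR$ nats of SI. The SI may be computed from a noisy copy of the signal or from an earlier batch of linear measurements. The proof rests on two theorems that need no product structure and no Lipschitz condition. First, the replica formula holds for every information stable joint law of signal and SI with bounded fourth moments. Second, away from phase transitions, the pseudo-data of a batch is a Gaussian observation of the signal and is asymptotically sufficient: given that observation, no summary of the batch with $o(n^2)$ bits carries more than $o(n)$ nats about the signal.
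\end{abstract}

\section{Introduction}
In compressed sensing and high-dimensional regression, a signal $\x\in\R^n$ is to be recovered from
\begin{equation}\label{eq:model}
\y=\A\x+\w,
\end{equation}
where $\A\in\R^{m\times n}$ is known, $\w$ is noise of variance $\sigma^2$, and $m/n\to\delta\in(0,\infty)$. We call $\D=(\A,\y)$ a \emph{batch}. Frequently the estimator also holds side information (SI) $\xs$ that depends statistically on $\x$.

\textbf{AMP with Side Information (AMP-SI):} Ma \emph{et al.}~\cite{Ma} brought SI into approximate message passing~\cite{DMM} through the denoiser $g_t(\mathbf a,\mathbf b)=\E[\x\,|\,\x+\lambda_t\Z=\mathbf a,\ \xs=\mathbf b]$, where $\Z\sim\N(\mathbf 0,\Id_n)$. Their algorithm is
\[
\rr^t=\y-\A\x^t+\frac{\rr^{t-1}}{m}\operatorname{div} g_{t-1}(\x^{t-1}+\A^T\rr^{t-1},\xs),\qquad
\x^{t+1}=g_t(\x^t+\A^T\rr^t,\xs).
\]
The vector $\x^t+\A^T\rr^t$ is called the \emph{pseudo-data}.

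\textbf{State Evolution (SE):} Building on~\cite{BMN}, Liu, Rush and Baron~\cite{LRB} proved that the pseudo-data behaves like $\x+\lambda_t\Z$ when the denoisers are uniformly Lipschitz and certain moment and convergence conditions hold. The noise levels follow the recursion
\begin{equation}\label{eq:SE}
\lambda_{t+1}^2=\sigma^2+\lim_n\frac1m\E_{\Z}\|g_t(\x+\lambda_t\Z,\xs)-\x\|^2 .
\end{equation}

\textbf{Choosing the SI:} This theory takes the SI as given. In its motivating application, the tracking of a wireless channel, the SI is something that the receiver chose to store, namely the pseudo-data of the previous batch~\cite{Ma}. Is that the right thing to store? If only $nR$ nats can be stored, how small can the error be made?

The second question is the Wyner--Ziv problem~\cite{WZ} with linear measurements at the decoder, and possibly at the encoder too. The classical solution does not apply, because a batch is not a memoryless observation of the signal. The known formulas for the minimum mean square error (MMSE) in~\eqref{eq:model} do not apply either, because conditioning on a coded message destroys the product structure of the prior.

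\textbf{Related Work:} The replica formula for~\eqref{eq:model} was predicted in~\cite{Tanaka,GV}. It was proved for i.i.d.\ and block-i.i.d.\ priors in~\cite{RP,BMDK,BKMMZ}, and for multilayer priors in~\cite{CX}. A version for general priors was proposed in~\cite{Reeves17}. For matrix models, general priors were treated under a concentration hypothesis in~\cite{Reeves20}. Gaussian SI is covered in~\cite{Manoel,Ma}, and Bayes optimality for general SI is raised as a question in~\cite[Sec.~2.3.2]{Ma}.

The decoupling principle~\cite{GV,GBS} asserts that any fixed number of signal entries is seen through scalar Gaussian channels. This does not control an encoder that acts on all entries at once. Thus Kipnis \emph{et al.}~\cite{KREG} obtained a distortion--rate formula for quantized measurements under replica assumptions, with a converse for fixed sub-blocks. Specific quantizers for distributed compressed sensing are analyzed in~\cite{CRM}. Manoel \emph{et al.}~\cite{Manoel} characterize optimal streaming among procedures that retain only marginals.

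Memory lower bounds for regression with little or no noise were proved in~\cite{SSV,OAI1,OAI2}. They hold up to constant factors or additive terms of order $n$, whereas an exact formula requires errors of order $o(n)$.

\textbf{Contribution and Outline:} We answer both questions. Theorem~\ref{thm:RD} gives the exact tradeoff between the rate of the SI and the error. It rests on the replica formula for general SI (Theorem~\ref{thm:RS}) and on the sufficiency of the pseudo-data (Theorem~\ref{thm:suff}). These results are stated in Section~\ref{sec:main}, applied in Section~\ref{sec:ex}, and proved in Sections~\ref{sec:RS}--\ref{sec:RD}.

\textbf{Notation:} Vectors and matrices are bold, logarithms are natural, and random objects take values in standard Borel spaces. Constants $C$ do not depend on $n$. We put $\mmse(\x|O)=\frac1n\E\|\x-\E[\x|O]\|^2$, and $\mathbf a\approx\mathbf b$ means $\E\|\mathbf a-\mathbf b\|^2=o(n)$. The Gaussian observation at signal-to-noise ratio (SNR) $s$ is $\Y_s=s\x+\mathbf B_s$, where $\mathbf B$ is a standard Brownian motion independent of everything else. It is equivalent to $\x+\Z/\sqrt s$. For a scalar $X$, we define $Y_s$ in the same way. A sequence of estimators $\check\x$ \emph{attains} $D$ if $\E(\frac1n\|\x-\check\x\|^2-D)_+\to0$.

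\section{Main Results}\label{sec:main}
For $s>0$ define
\[
\psi(s)=\frac\delta2\big(\sigma^2s-1-\log(\sigma^2 s)\big),\qquad \phi(s)=-2\psi'(s)=\delta\Big(\frac1s-\sigma^2\Big).
\]
The function $\psi$ is convex and $\phi$ is decreasing.

\begin{definition}\label{def:stable}
\textbf{\emph{Information stability}}: A sequence (in $n$) of pairs $(\x,\xs)$ is \emph{stable}, with information curve $\I$, if for every $s>0$
\[
\frac1n\log\frac{p(\Y_s\,|\,\x)}{p(\Y_s\,|\,\xs)}\longrightarrow \I(s)\quad\text{in probability}.
\]
Its \emph{potential} is $\Phi=\I+\psi$. The smallest and largest minimizers of $\Phi$ are denoted $s_-$ and $s_+$. When they coincide we write $s_*$.
\end{definition}

Stability concerns only the denoising problem and does not involve $\A$. It holds for i.i.d.\ and block-i.i.d.\ pairs by the law of large numbers. Lemma~\ref{lem:split} will allow us to reduce an arbitrary pair to stable ones.

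All minimizers of $\Phi$ lie in $(0,1/\sigma^2]$. The minimizer is unique for all but countably many $\sigma$. Indeed, $\min_s[\I(s)+\frac\delta2(\sigma^2s-\log s)]$ is concave in $\sigma^2$, and distinct minimizers give distinct supergradients.

\subsection{General side information}
\begin{theorem}\label{thm:RS}
Assume the following.
\begin{itemize}
\item[\textbf{(A1)}] $\A$ has i.i.d.\ $\N(0,1/m)$ entries, $\w\sim\N(\mathbf 0,\sigma^2\Id_m)$ with $\sigma>0$, and $m/n\to\delta\in(0,\infty)$. The objects $\A$, $\w$ and $(\x,\xs)$ are independent.
\item[\textbf{(A2)}] $\E\|\x\|^4\le Cn^2$.
\item[\textbf{(A3)}] The pair $(\x,\xs)$ is stable.
\end{itemize}
Then:
\begin{itemize}
\item[(a)] $\frac1nI(\x;\D|\xs)\to\min\Phi$.
\item[(b)] $\liminf_n\mmse(\x|\D,\xs,S)\ge\phi(s_+)$ for every random object $S$ with $I(\x;S|\D,\xs)=o(n)$.
\item[(c)] Some estimator based on $(\D,\xs)$ attains $\phi(s_-)$. If the minimizer is unique, then $\xh=\E[\x|\D,\xs]$ satisfies $\frac1n\|\x-\xh\|^2\to\phi(s_*)$ in $L^1$.
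\end{itemize}
\end{theorem}

\begin{rem}
Suppose that $\I$ is continuously differentiable, that $s_*$ is unique, and that the SE analysis of~\cite{LRB} applies. Then $1/\lambda_t^2$ in~\eqref{eq:SE} increases to the smallest stationary point of $\Phi$. So AMP-SI is asymptotically Bayes optimal exactly when that point is $s_*$, whether or not its denoiser is separable.
\end{rem}

\subsection{Sufficiency of the pseudo-data}
At a fixed point of AMP-SI with SNR $s$, the SE value of the Onsager coefficient is $1-\sigma^2s$. This suggests defining the pseudo-data of the Bayes estimator by
\begin{equation}\label{eq:pd}
\pp=\xh+\frac{\A^T(\y-\A\xh)}{\sigma^2s_*},\qquad \xh=\E[\x|\D,\xs].
\end{equation}

\begin{theorem}\label{thm:suff}
Assume \textbf{(A1)}--\textbf{(A3)} and that $\Phi$ has a unique minimizer $s_*$. From $(\x,\xs,\D)$ and randomness independent of everything else, one can generate a vector
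\[
\vv=\x+\Z/\sqrt{s_*},\qquad \Z\sim\N(\mathbf 0,\Id_n)\text{ independent of }(\x,\xs),
\]
with the following properties.
\begin{itemize}
\item[(a)] $\pp\approx\vv$ and $\xh\approx\E[\x|\vv,\xs]$.
\item[(b)] Let $W$ be discrete with $H(W)=o(n^2)$ and $I(\x;W|\D,\xs)=o(n)$. For example, $W$ may be any $o(n^2)$-bit function of $(\D,\xs)$. Then
\[
I(\x;W\,|\,\vv,\xs)=o(n).
\]
\end{itemize}
\end{theorem}

\begin{rem}
The theorem gives a meaning to each term of the replica formula. A batch holds $n\I(s_*)+n\psi(s_*)$ nats about the signal, to leading order. The first term is in the pseudo-data. No positive fraction of the second can be retained without $\Omega(n^2)$ bits, which is the order of the size of $\A$.
\end{rem}

\subsection{Optimal side information}
An encoder now produces a message $W$, and a decoder estimates $\x$ from $(\D,W)$. The encoder has one of two kinds of observation.
\begin{itemize}
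\item[\textbf{(B1)}] \emph{A noisy copy.} The encoder sees $\vv$, where the $(x_i,v_i)$ are i.i.d.\ copies of a real pair $(X,V)$ with $\E X^4<\infty$. The case $V=X$ is allowed.
\item[\textbf{(B2)}] \emph{An earlier batch.} The encoder sees $\D'=(\A',\A'\x'+\w')$, which is as in \textbf{(A1)} with its own parameters $\delta',\sigma'$. The $(x_i,x_i')$ are i.i.d.\ copies of a pair $(X,X')$ with finite fourth moments, independent of $(\A',\w')$. The potential of this batch without SI has a unique minimizer $s'$. We put $V=X'+Z/\sqrt{s'}$, with $Z\sim\N(0,1)$ independent of $(X,X')$.
\end{itemize}
In both cases $(\A,\w)$ is independent of all these objects. A pair $(R,D)$ is \emph{achievable} if there are encoders with at most $e^{nR+o(n)}$ messages and decoders that attain $D$.

For $U$ jointly distributed with $X$, let $\Phi_U(s)=I(X;Y_s|U)+\psi(s)$, and let $s_U$ be the largest minimizer of $\Phi_U$. We write $\Phi_0$ when $U$ is constant.

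\begin{theorem}\label{thm:RD}
Assume \textbf{(A1)} and either \textbf{(B1)} or \textbf{(B2)}, and suppose that $\Phi_V$ has a unique minimizer. Then $(R,D)$ is achievable if and only if there is a Markov chain $X-V-U$ such that
\begin{equation}\label{eq:RD}
R\ge I(V;U)+\min\Phi_U-\min\Phi_0\qquad\text{and}\qquad D\ge\phi(s_U).
\end{equation}
\end{theorem}

\begin{rem}
Since $\Phi_0(s)-\Phi_U(s)=I(U;Y_s)$ and $\Phi_U'(s_U)=0$, the conditions~\eqref{eq:RD} can be written as
\begin{equation}\label{eq:RD2}
R\ge I(V;U|Y_{s_U})+\big[\Phi_0(s_U)-\min\Phi_0\big],\qquad D\ge\mmse(X|U,Y_{s_U}).
\end{equation}
These differ from the scalar Wyner--Ziv conditions in two ways. The SNR at the decoder depends on the code, and the rise in the potential is added to the rate. So a batch at the encoder may be replaced by its decoupled scalar channel, but a batch at the decoder may not.
\end{rem}

\section{Examples}\label{sec:ex}
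\subsection{Gaussian-Gaussian Signal and SI}
Let $X\sim\N(0,1)$ and $V=X+\N(0,1/\gamma)$. This covers the Gaussian model of~\cite{LRB} and, with $\gamma=s'$, two batches of one Gaussian signal. The function $\kappa(s)=1/\phi(s)-1-s$ is convex on $(0,1/\sigma^2)$, with limits $-1$ and $\infty$ at the ends. It therefore has one zero, which is the minimizer of $\Phi_0$, and it increases from there. For $D=\phi(s)$ with $0\le\kappa(s)<\gamma$, the least achievable rate is
\begin{equation}\label{eq:GG}
R(D)=\frac12\log\frac{\gamma}{\gamma-\kappa(s)}+\frac12\log\frac1{\phi(s)}+\psi(s)-\min\Phi_0 .
\end{equation}

To reach this value, add Gaussian noise to $V$ so that $U$ has SNR $\kappa(s)$. Then $s_U=s$. Conversely, let $U$ satisfy $s_U\ge s$, and put $d_0=1/(1+s_U)$ and $d_1=1/(1+s_U+\gamma)$. Given $Y_{s_U}$, the variable $\E[X|V,Y_{s_U}]$ is Gaussian with variance $d_0-d_1$, and $U$ reproduces it with error $\phi(s_U)-d_1$. Hence
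\[
I(V;U|Y_{s_U})\ge\frac12\log\frac{d_0-d_1}{\phi(s_U)-d_1}.
\]
By~\eqref{eq:RD2}, the rate is at least the right side of~\eqref{eq:GG} evaluated at $s_U$. That expression increases with $s$, because its derivative is $\frac12\kappa'\,[\phi+1/(\gamma-\kappa)]$.

\subsection{Time-Varying Signals}
Fix $B$, and let $\x^1,\dots,\x^B$ be measured in batches $\D_1,\dots,\D_B$ with independent matrices and noise. Let the entries $(x^1_i,\dots,x^B_i)$ be i.i.d.\ copies of any vector $(X^1,\dots,X^B)$ with finite fourth moments. The Bernoulli-Gaussian and birth-death-drift models of~\cite{Ma} have this form. Define recursively
\[
s_b=\arg\min_s\big[I(X^b;sX^b+\sqrt s\,Z\,|\,V^1,\dots,V^{b-1})+\psi(s)\big],\qquad V^b=X^b+Z_b/\sqrt{s_b},
\]
where $Z,Z_1,\dots,Z_B$ are independent standard Gaussians. Assume that each minimizer is unique.

\begin{corollary}
Let a receiver keep a state $W_b=f_b(W_{b-1},\D_b)$ of $o(n^2)$ bits, where $W_0$ is constant and the maps $f_b$ are arbitrary. Then $\liminf_n\mmse(\x^b|W_{b-1},\D_b)\ge\phi(s_b)$ for every $b$.
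\end{corollary}
\begin{proof}
Write $\underline\x=(\x^1,\dots,\x^B)$. We construct Gaussian observations $\vv^b$ of $\x^b$, with SNR $s_b$ and independent noises, such that $I(\underline\x;W_b|\vv^1,\dots,\vv^b)=o(n)$. Suppose this has been done up to $b-1$, and put $\xs=(\vv^1,\dots,\vv^{b-1})$. The pair $(\x^b,\xs)$ has i.i.d.\ entries. Take $\vv^b$ from Theorem~\ref{thm:suff}. Given $(\x^b,\xs)$, the pair $(\D_b,\vv^b)$ is independent of $(\underline\x,W_{b-1})$. Therefore
\[
I(\x^b;W_{b-1}|\D_b,\xs)\le I(\x^b;W_{b-1}|\xs)=o(n).
\]
Theorem~\ref{thm:RS}(b) gives the stated bound, and Theorem~\ref{thm:suff}(b) gives $I(\x^b;W_b|\vv^b,\xs)=o(n)$. The induction is completed by the chain rule and
\[
I(\underline\x;W_b|\x^b,\vv^b,\xs)\le I(\underline\x;W_{b-1},\D_b,\vv^b|\x^b,\xs)=I(\underline\x;W_{b-1}|\x^b,\xs)=o(n).\qedhere
\]
\end{proof}
When each $s_b$ is the smallest stationary point of its potential, $\phi(s_b)$ is the limit of SE for AMP-SI with all past pseudo-data as SI. Unlimited computation within batches then cannot improve on that limit without quadratic memory between them.

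\subsection{Quantized Measurements}
The next corollary establishes the formula of~\cite{KREG} for unrestricted encoders.
\begin{corollary}
Let $\x$ have i.i.d.\ entries with $\E X^4<\infty$, let there be no SI, and let $s_*$ be unique. The least mean square error of an estimate of $\x$ from an $nR$-nat function of $\D$, with $R>0$, converges to $\phi(s_*)+D_G(R)$. Here $D_G$ is the distortion--rate function of $G=\E[X|Y_{s_*}]$.
\end{corollary}
\begin{proof}
Any function $\check\x$ of $\D$ has $\E\|\x-\check\x\|^2=\E\|\x-\xh\|^2+\E\|\xh-\check\x\|^2$. By Theorem~\ref{thm:suff}(a), the root mean square distances of a codebook from $\xh$ and from the i.i.d.\ vector $\E[\x|\vv]$ differ by $o(\sqrt n)$, uniformly over codebooks. Now apply Shannon's rate--distortion theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:RS}}\label{sec:RS}
Steps 1 and 2 prove the formula under a concentration hypothesis, Step 3 removes that hypothesis, and Step 4 treats the estimation error. We assume \textbf{(A1)} and \textbf{(A2)} throughout. Assumption \textbf{(A3)} is first used at the end of Step 3.

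Let $O(k,s)$ consist of $\xs$, the first $k$ rows of $(\A,\y)$, and $\Y_s$. Put $\xh(k,s)=\E[\x|O(k,s)]$ and
\[
M(k,s)=\mmse(\x|O(k,s)),\qquad \iota(k,s)=\frac1n\log\frac{p(O(k,s)|\x,\xs)}{p(O(k,s)|\xs)},\qquad F(k,s)=\E\,\iota(k,s).
\]
We use two standard facts. First, for any observation $O$ and $\Sigma_s=\Cov(\x|O,\Y_s)$, we have~\cite{GSV,PP}
\begin{equation}\label{eq:immse}
\partial_sI(\x;\Y_s|O)=\tfrac12\E\tr\Sigma_s,\qquad \partial_s\E\tr\Sigma_s=-\E\tr\Sigma_s^2 .
\end{equation}
Second, a log-likelihood ratio $\Lambda$, evaluated under the law in its numerator, has $\E e^{-\Lambda}\le1$ and so $\E|\Lambda|\le\E\Lambda+2$. In particular, let $\iota^J$ be defined like $\iota$ after a discrete variable $J$ is added to the SI. Then
\begin{equation}\label{eq:addSI}
\E|\iota^J(k,s)-\iota(k,s)|\le (H(J|\xs)+2)/n .
\end{equation}

\subsection{Step 1}
We begin with the effect of one more row. The following lemma is a version of the conditional central limit theorem used in~\cite{RP}. It is proved in Appendix~\ref{app}.

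\begin{lemma}\label{lem:row}
For $k<m$,
\[
n\big[F(k+1,s)-F(k,s)\big]=\frac12\log\Big(1+\frac{nM(k,s)}{m\sigma^2}\Big)-d(k,s),\qquad 0\le d(k,s)\le C.
\]
For every $\alpha>0$ there is $\beta>0$, independent of $n,k,s$, such that $d(k,s)\le\alpha$ whenever
\[
\E\Big|\frac1n\|\x-\xh(k,s)\|^2-M(k,s)\Big|+\frac1{n^2}\E\tr\big[\Cov(\x|O(k,s))^2\big]\le\beta .
\]
\end{lemma}

Thus $F$ is Lipschitz in $(k/n,s)$. The increments of $n\iota$ are log-likelihood ratios, so
\begin{equation}\label{eq:equi}
\E|\iota(k,s)-\iota(k',s')|\le C\big(|k-k'|/n+|s-s'|+1/n\big).
\end{equation}
Call a sequence of pairs \emph{concentrated} if $\E|\iota(\lfloor tm\rfloor,s)-F(\lfloor tm\rfloor,s)|\to0$ for all rational $t\in[0,1]$ and $s\ge0$. By~\eqref{eq:equi}, the convergence is then uniform over $k\le m$ and bounded $s$.

\begin{lemma}\label{lem:shell}
For a concentrated sequence and fixed $\eta>0$, uniformly over $k$ and bounded $s$,
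\[
\E\Big|\frac1n\|\x-\xh(k,s)\|^2-M(k,s)\Big|\le C\sqrt{M(k,s)-M(k,s+\eta)}+o(1).
\]
\end{lemma}
\begin{proof}
Girsanov's theorem gives the pointwise form of~\eqref{eq:immse} (see~\cite{VW}):
\[
n\big[\iota(k,s+\eta)-\iota(k,s)\big]=\frac12\int_s^{s+\eta}\|\x-\xh(k,r)\|^2dr+\int_s^{s+\eta}(\x-\xh(k,r))^Td\mathbf B_r .
\]
The last integral has variance $O(n)$. So the average of $\frac1n\|\x-\xh(k,r)\|^2$ over $r\in[s,s+\eta]$ is within $o(1)$ of its mean in $L^1$. For these $r$ we have $\E\|\xh(k,r)-\xh(k,s)\|^2\le n[M(k,s)-M(k,s+\eta)]$. The claim follows by Cauchy--Schwarz.
\end{proof}

\subsection{Step 2}
This step is the adaptive interpolation of Barbier and Macris~\cite{BM}, carried out one row at a time.

\begin{lemma}\label{lem:interp}
For a concentrated sequence, if $k/m\to t\in[0,1]$ and $r\ge0$, then
\[
F(k,r)-\min_{s>0}\big[F(0,r+ts)+t\psi(s)\big]\to0 .
\]
\end{lemma}
\begin{proof}
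The minimum can be restricted to $s\in[1/C,1/\sigma^2]$. At a cost of $o(1)$ we may take $t=k/m$ and $\delta=m/n$. We use
\[
h(M):=\frac\delta2\log\Big(1+\frac M{\delta\sigma^2}\Big)=\min_s\Big[\psi(s)+\frac{sM}2\Big],
\]
where the minimum is at $s=1/(\sigma^2+M/\delta)$. Let $\xi$ be uniform on $[0,\epsilon]$ and put $r_k=r+\xi$. For $j=k-1,\dots,0$, put $M_j=M(j,r_{j+1})$ and $r_j=r_{j+1}+s_j/m$, with one of two choices:
\[
\text{(i) } s_j=s \text{ is constant},\qquad\text{(ii) } s_j=1/(\sigma^2+M_j/\delta).
\]
Summing $F(j+1,r_{j+1})-F(j,r_j)$ with the help of Lemma~\ref{lem:row} and~\eqref{eq:immse} gives
\begin{equation}\label{eq:tele}
F(k,r+\xi)=F(0,r_0)+\frac1m\sum_{j<k}\Big[h(M_j)-\frac{s_j}2\bar M_j-\delta\,d(j,r_{j+1})\Big],
\end{equation}
where $M(j,r_j)\le\bar M_j\le M_j$.

Under both choices, $r_j-\xi$ is a nondecreasing function of $\xi$, because $M(j,\cdot)$ is nonincreasing. So $r_j$ has density at most $1/\epsilon$. Since $M$ is bounded, for every $\eta>0$
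\begin{equation}\label{eq:avg}
\E_\xi\big[M_j-M(j,r_{j+1}+\eta)\big]\le C\eta/\epsilon,\qquad \E_\xi\big[-\partial_sM(j,r_{j+1})\big]\le C/\epsilon .
\end{equation}

With choice (i), the bracket in~\eqref{eq:tele} is at most $\psi(s)+\frac s2(M_j-\bar M_j)$, and $\E_\xi[M_j-\bar M_j]\le C/(m\epsilon)$. Hence $F(k,r)\le F(0,r+ts)+t\psi(s)+C\epsilon+o(1)$.

With choice (ii), the bracket is at least $\psi(s_j)-\delta\, d(j,r_{j+1})$. Combine~\eqref{eq:avg} with~\eqref{eq:immse} and Lemmas~\ref{lem:row} and~\ref{lem:shell}, letting $n\to\infty$ and then $\eta\to0$. This shows that $\max_j\E_\xi\, d(j,r_{j+1})\to0$. Let $\bar s$ be the average of the $s_j$. Then $r_0=r+\xi+t\bar s$, and $\frac1m\sum_j\psi(s_j)\ge t\psi(\bar s)$ by convexity. Hence $F(k,r)$ is at least the minimum in the lemma, less $C\epsilon+o(1)$. Finally let $\epsilon\to0$.
\end{proof}

\subsection{Step 3}
Any pair becomes concentrated once a negligible amount of information is revealed.

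\begin{lemma}\label{lem:split}
There is a discrete $J=J(\x,\xs)$ with $H(J)=o(n)$ such that, at every point $g=(\lfloor tm\rfloor,s)$ with $t,s$ rational,
\begin{equation}\label{eq:split}
\E\big|\iota^J(g)-\E[\iota^J(g)|J]\big|\to0 .
\end{equation}
Moreover, suppose that countably many nonnegative functions of $J$ tend to $0$ in probability, and that $\liminf_nP(J\in\mathcal E_n)>0$. Then there are $j_n\in\mathcal E_n$ along which all these functions tend to $0$, and such that the laws of $(\x,\xs)$ given $J=j_n$ satisfy \textbf{(A2)} and are concentrated.
\end{lemma}
\begin{proof}
Let $f_g=\E[\iota(g)|\x,\xs]$. This is $1/n$ times a relative entropy. By convexity, $0\le f_g\le \frac{s+\sigma^{-2}}{2n}\int\|\x-\x^\circ\|^2p(d\x^\circ|\xs)$, so $f_g$ is bounded in $L^2$. With $\A,\w,\y$ restricted to the first $\lfloor tm\rfloor$ rows,
\[
n\iota(g)=-\log\int\exp\Big\{\frac{\|\w\|^2-\|\A(\x-\x^\circ)+\w\|^2}{2\sigma^2}-\frac s2\|\x-\x^\circ\|^2-\mathbf B_s^T(\x-\x^\circ)\Big\}\,p(d\x^\circ|\xs).
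\]
Its gradients in the standard Gaussians $\sqrt m\A$, $\w/\sigma$ and $\mathbf B_s/\sqrt s$ are the posterior averages over $\x^\circ$ of
\[
\frac{(\y-\A\x^\circ)(\x-\x^\circ)^T}{\sigma^2\sqrt m},\qquad \frac{\y-\A\x^\circ-\w}{\sigma},\qquad \sqrt s\,(\x-\x^\circ).
\]
For a posterior sample, $(\x^\circ,\y-\A\x^\circ)$ has the law of $(\x,\w)$. So each gradient has second moment $O(n)$ by \textbf{(A2)}. The Gaussian Poincar\'e inequality gives $\E(\iota(g)-f_g)^2=O(1/n)$. In particular $\iota(g)$ is bounded in $L^2$.

Enumerate the rational points as $g_1,g_2,\dots$ and let $J=(\lfloor Lf_{g_i}\rfloor)_{i\le L}$. For fixed $L$, its entries are nonnegative integers with bounded means, so $H(J)$ is bounded. Let $L\to\infty$ so slowly that $H(J)=o(n)$. Each $\iota(g_i)$ is then within $o(1)$ in $L^1$ of a function of $J$. By~\eqref{eq:addSI}, so is $\iota^J(g_i)$. This proves~\eqref{eq:split}.

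The information density of the model conditioned on $J=j$ is $\iota^J$. Add the conditional versions of~\eqref{eq:split} to the given functions, and call the resulting list $\omega_1,\omega_2,\dots$. Markov's inequality, applied to $\sum_i2^{-i}\min(1,\omega_i(J))$ and to $\E[\|\x\|^4|J]/n^2$, yields the $j_n$.
\end{proof}

Now assume \textbf{(A3)}. Since $\iota$ is bounded in $L^2$, we have $\iota(0,s)\to\I(s)$ in $L^1$. So $\I$ is nondecreasing, concave and Lipschitz, and $\E[\iota^J(0,s)|J]\to\I(s)$ in probability. Define
\[
F_\infty(t,r)=\min_{s>0}\big[\I(r+ts)+t\psi(s)\big].
\]
For rational $t,r$ we claim that $\E[\iota^J(\lfloor tm\rfloor,r)|J]\to F_\infty(t,r)$ in probability. Otherwise, along a subsequence, Lemma~\ref{lem:split} selects a concentrated sequence with information curve $\I$ that violates Lemma~\ref{lem:interp}. By~\eqref{eq:addSI}, \eqref{eq:equi} and~\eqref{eq:split}, it follows that
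\begin{equation}\label{eq:limit}
\iota(k,r)\to F_\infty(t,r)\ \text{ in }L^1\qquad\text{whenever }k/m\to t.
\end{equation}
So every stable sequence is concentrated. Taking $t=1$ and $r=0$ proves part (a).

\subsection{Step 4}
For part (b), the chain rule and~\eqref{eq:immse} give
\[
F(m,\eta)-F(m,0)\le\frac1nI(\x;S|\D,\xs)+\frac\eta2\mmse(\x|\D,\xs,S).
\]
Let $u$ minimize $\I(u+\eta)+\psi(u)$. Then
\[
F_\infty(1,\eta)=\Phi(u+\eta)+\psi(u)-\psi(u+\eta)\ge F_\infty(1,0)+\tfrac\eta2\phi(u+\eta).
\]
As $\eta\to0$, every limit point of $u$ minimizes $\Phi$ and so is at most $s_+$. This proves (b).

For part (c), we first find a row at which a weak Gaussian observation has little effect. Fix $t<1$ close to $1$ and a small $\eta>0$, and let $\mathbf a_k$ be the $k$th row of $\A$. We have
\[
\sum_{k<m}I(\Y_\eta;y_{k+1}|\mathbf a_{k+1},O(k,0))=I(\Y_\eta;\D|\xs)\le I(\Y_\eta;\x|\xs)\le C\eta n .
\]
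So for some $k\in[tm,m)$ the summand is at most $C\eta/(1-t)$. For laws $P,Q$ on $\R$, Cauchy--Schwarz and the bound of squared Hellinger distance by relative entropy give
\[
\Big|\int z\,d(P-Q)\Big|^2\le2\KL(P\|Q)\int z^2d(P+Q).
\]
Apply this to the conditional laws of $y_{k+1}$ with and without $\Y_\eta$. With $\mathbf d=\xh(k,\eta)-\xh(k,0)$, it yields $\E|\mathbf a_{k+1}^T\mathbf d|\le C\sqrt{\eta/(1-t)}$. The left side equals $\sqrt{2/(\pi m)}\,\E\|\mathbf d\|$, and $\E\|\mathbf d\|^4\le Cn^2$. By H\"older's inequality,
\[
M(k,0)-M(k,\eta)=\tfrac1n\E\|\mathbf d\|^2\le\beta:=C\big(\eta/(1-t)\big)^{1/3}.
\]

Consider a subsequence on which $k/m\to t'\in[t,1]$, and let $u$ minimize $\I(t'u)+t'\psi(u)$. Then $F_\infty(t',\eta)\le\I(t'u)+t'\psi(u-\eta/t')$, so
\[
\limsup_nM(k,\eta)\le\tfrac2\eta\big[F_\infty(t',\eta)-F_\infty(t',0)\big]\le\phi(u-\eta/t').
\]
By Lemma~\ref{lem:shell},
\[
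\limsup_n\E\Big(\tfrac1n\|\x-\xh(k,0)\|^2-\phi(u-\eta/t')\Big)_+\le\beta+C\sqrt\beta .
\]
Let $\eta\to0$ and then $t\to1$. Every limit point of $u$ is at least $s_-$, so a diagonal choice gives an estimator that attains $\phi(s_-)$.

If the minimizer is unique, (b) forces the loss of this estimator to converge to $\phi(s_*)$ in $L^1$. By the orthogonality principle the estimator is $\approx\xh$, which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:suff}}\label{sec:suff}
We turn the interpolation into a physical process. Blocks of rows are removed one at a time, and each is converted into an exactly Gaussian observation of $\x$. The conversion uses only $o(n)$ nats about $\x$ beyond the data. We then show that no small summary is more informative than the result.

Put $\theta=\sigma^2s_*$. The function $\frac1nI(\x;\D|\xs)$ is concave in $\sigma^{-2}$ with derivative $\frac1{2n}\E\|\A(\x-\xh)\|^2$~\cite{GSV}. Its limit $\min\Phi$ has derivative $\frac\delta2\sigma^2(1-\theta)$ by the envelope theorem, because the minimizer is unique. Hence
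\begin{equation}\label{eq:ymmse}
\E\|\A(\x-\xh)\|^2=m\sigma^2(1-\theta)+o(n).
\end{equation}
The operator norm of $\A$ is bounded apart from a Gaussian tail of exponentially small probability. So multiplication by $\A$ or $\A^T$ preserves the relation $\approx$ between vectors whose norms have fourth moment $O(n^2)$.

\subsection{Step 1}
We show that the error is constant along the interpolation path: if $k/m\to t\in[0,1)$ and $r_n\to(1-t)s_*$, then
\begin{equation}\label{eq:char}
\tfrac1n\|\x-\xh(k,r_n)\|^2\to\phi(s_*)\quad\text{in }L^1 .
\end{equation}
By convexity, $\psi(r+ts)\le(1-t)\psi(\frac r{1-t})+t\psi(s)$. Therefore
\[
F_\infty(t,r)\ge\min\Phi-(1-t)\psi\Big(\frac r{1-t}\Big),
\]
with equality at $r=(1-t)s_*$. A concave function that is touched from below by a smooth one is differentiable at the point of contact. Here the derivative is $\phi(s_*)/2$. The concave functions $F(k,\cdot)$ converge to $F_\infty(t,\cdot)$ by~\eqref{eq:limit}. So $M(k,r_n)\to\phi(s_*)$, and $\liminf_nM(k,r_n+\eta)\to\phi(s_*)$ as $\eta\to0$. Lemma~\ref{lem:shell} gives~\eqref{eq:char}.

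\subsection{Step 2}
We now construct $\vv$. Let $L=\lfloor\sqrt m\rfloor$ and $k_j=\lfloor jm/L\rfloor$. Block $j$ consists of rows $k_{j-1}+1,\dots,k_j$ and is denoted $(\A_j,\y_j,\w_j)$. Put
\[
b_j=k_j-k_{j-1},\qquad \Delta_j=s_*b_j/m,\qquad r_j=s_*(1-k_j/m).
\]
Starting from $\Y^{(L)}=\mathbf 0$, we define $\Y^{(L-1)},\dots,\Y^{(0)}$ so that
\begin{equation}\label{eq:inv}
\Y^{(j)}-r_j\x\sim\N(\mathbf 0,r_j\Id_n)\ \text{ is independent of }\ \big(\x,\xs,(\A_i,\w_i)_{i\le j}\big).
\end{equation}

Given $\Y^{(j)}$, let $\xh_j$ be the posterior mean of $\x$ given $\xs$, $\Y^{(j)}$ and the data in blocks $1,\dots,j-1$. Put
\[
\ee_j=\x-\xh_j,\qquad \qq_j=\frac{\ee_j}{\|\ee_j\|},\qquad \tau_j=\sigma^2+\frac{\|\ee_j\|^2}m,\qquad \rr_j=\y_j-\A_j\xh_j,\qquad \uu_j=\frac{\rr_j}{\|\rr_j\|},
\]
where $\qq_j$ is a fixed unit vector if $\ee_j=\mathbf 0$. With fresh $\xi_j\sim\N(0,1)$ and $\G_j'\sim\N(\mathbf 0,\Id_n)$, define
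\begin{align*}
\G_j&=\sqrt m\,(\Id_n-\qq_j\qq_j^T)\A_j^T\uu_j+\xi_j\qq_j,\\
\T_j&=\sqrt{\Delta_j}\,\x+c\,\G_j+\epsilon\,\G_j',\qquad\qquad \Y^{(j-1)}=\Y^{(j)}+\sqrt{\Delta_j}\,\T_j .
\end{align*}
Here $c=\sqrt{1-\epsilon^2}$, and $\epsilon\in(0,1)$ will be chosen below.

By~\eqref{eq:inv}, $(\A_j,\w_j)$ is independent of $\mathcal H_j=(\x,\xs,(\A_i,\w_i)_{i<j},\Y^{(j)})$, which determines $\ee_j$. Given $\mathcal H_j$, the matrix $\A_j(\Id_n-\qq_j\qq_j^T)$ is independent of $\rr_j=\A_j\ee_j+\w_j$. So $\G_j\sim\N(\mathbf 0,\Id_n)$ is independent of $\mathcal H_j$, and~\eqref{eq:inv} holds for $j-1$. Thus $\vv:=\Y^{(0)}/s_*$ has exactly the law required by the theorem.

Next we bound the information about $\x$ that this construction adds. The vector $\ee_j$ has the law of $\x-\xh(k_{j-1},r_j)$. By~\eqref{eq:char} and dominated convergence in $t$,
\begin{equation}\label{eq:tau}
\sum_jb_j\,\E|s_*\tau_j-1|=o(n).
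\end{equation}
Write
\[
\sqrt{\Delta_j}\,\x+\G_j=\mathbf K_j+\zeta_j\qq_j,\qquad \mathbf K_j=\sqrt{\Delta_j}\,\xh_j+\sqrt m\,\A_j^T\uu_j,
\]
where $\zeta_j=\sqrt{\Delta_j}\|\ee_j\|-\sqrt m\,\uu_j^T\A_j\qq_j+\xi_j$. The vector $\mathbf K_j$ is a function of $(\xs,\D,\T_{j+1},\dots,\T_L)$.

Given $\mathcal H_j$, we have $\rr_j\sim\N(\mathbf 0,\tau_j\Id_{b_j})$. Given also $\rr_j$, the variable $\sqrt m\,\uu_j^T\A_j\qq_j$ is Gaussian with mean $\|\ee_j\|\|\rr_j\|/(\sqrt m\,\tau_j)$ and variance at most $1$. Moreover $\|\ee_j\|^2\le m\tau_j$, and a chi variable with $b$ degrees of freedom is within $O(1)$ of $\sqrt b$ in $L^2$. It follows that
\[
1\le\E\zeta_j^2\le C+Cb_j\,\E(\sqrt{s_*\tau_j}-1)^2\le C+Cb_j\,\E|s_*\tau_j-1| .
\]
So $\omega:=\frac1n\sum_j\E\zeta_j^2$ satisfies $L/n\le\omega=o(1)$. It does not depend on $\epsilon$, and we choose $\epsilon=\omega^{1/4}$ for large $n$. Then
\begin{equation}\label{eq:T}
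\T_j=c\,\mathbf K_j+\mathbf d_j+\epsilon\,\G_j',\qquad \mathbf d_j=c\,\zeta_j\qq_j+(1-c)\sqrt{\Delta_j}\,\x,\qquad \sum_j\E\|\mathbf d_j\|^2\le C\omega n .
\end{equation}
Observing a vector $\mathbf d$ in independent $\N(\mathbf 0,\epsilon^2\Id_n)$ noise conveys at most $\E\|\mathbf d\|^2/(2\epsilon^2)$ nats. With $\T=(\T_L,\dots,\T_1)$, the chain rule gives
\begin{equation}\label{eq:leak}
I(\x;\T|\D,\xs)\le\frac{C\omega n}{\epsilon^2}=o(n),\qquad I(\D;\T|\xs)\le\frac{CnL}{\epsilon^2}=O(n^{7/4}).
\end{equation}

\subsection{Step 3}
We prove part (a). Let $\z\in\R^m$ have blocks $\sqrt{b_j/s_*}\,\uu_j$. By~\eqref{eq:T} and Cauchy--Schwarz,
\begin{equation}\label{eq:v}
\vv\approx\frac1{s_*}\sum_j\sqrt{\Delta_j}\,\mathbf K_j=\sum_j\frac{b_j}m\xh_j+\A^T\z .
\end{equation}
Let $\xb=\E[\x|\D,\xs,\T]$. By~\eqref{eq:leak} and Theorem~\ref{thm:RS}(b), its mean square error is at least $\phi(s_*)-o(1)$. The estimators $\xh$, $\sum_j\frac{b_j}m\xh_j$ and $\E[\x|\vv,\xs]$ are functions of $(\D,\xs,\T)$. Each has error at most $\phi(s_*)+o(1)$, by Theorem~\ref{thm:RS}(c), by~\eqref{eq:tau} and convexity, and by~\eqref{eq:char} with $t=0$, respectively. By orthogonality, each is $\approx\xb$.

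We apply the same reasoning to the estimation of $\w$. Let $\rr$ have blocks $\rr_j$. By~\eqref{eq:tau}, $\z\approx\rr$ and
\[
\E\|\w-\theta\rr\|^2=\sum_jb_j\big(\sigma^2-2\theta\sigma^2+\theta^2\E\tau_j\big)=m\sigma^2(1-\theta)+o(n).
\]
The best estimator is $\E[\w|\D,\xs,\T]=\y-\A\xb\approx\y-\A\xh$, and by~\eqref{eq:ymmse} it has the same error up to $o(n)$. Hence $\theta\z\approx\y-\A\xh$. Substituting in~\eqref{eq:v} gives $\vv\approx\pp$.

\subsection{Step 4}
The next lemma is the key to part (b). The matrix $\A$ shrinks the error of every posterior sample, and these errors are nearly orthogonal. Many samples together therefore reveal more about $\A$ than a small summary can hold. The idea of using posterior replicas to bound the information in a message comes from~\cite{OAI2}.

\begin{lemma}\label{lem:lock}
If $I(\x;S|\D,\xs)=o(n)$ and $I(\D;S|\xs)=o(n^2)$, then $I(\x;S|\xs)\le n\I(s_*)+o(n)$.
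\end{lemma}
\begin{proof}
Choose $\alpha=\alpha_n\to0$ with $I(\D;S|\xs)+n\log n=o(\alpha n^2)$, and put $\ell=\lceil\alpha n\rceil$. We enlarge $S$ in two ways, which can only increase $I(\x;S|\xs)$.

First we add $\xh^\circ$, the rounding of $\xh$ to $\frac1n\mathbb Z^n$, whose entropy is $O(n\log n)$. Then we add a fresh observation $\Y_\eta$. By~\eqref{eq:immse}, we can choose $\eta\le\sqrt\alpha$ so that the enlarged $S$ has
\[
\E\tr\Sigma^2\le Cn/\sqrt\alpha,\qquad \Sigma=\Cov(\x|\D,\xs,S).
\]
We now have $I(\x;S|\D,\xs)=o(n)$ and $I(\D;S|\xs)=o(\ell n)$. By Theorem~\ref{thm:RS}(b) and (c), the mean $\xb=\E[\x|\D,\xs,S]$ satisfies $\xb\approx\xh\approx\xh^\circ$.

Draw $\x^1,\dots,\x^\ell$ independently from the law of $\x$ given $(\D,\xs,S)$. Let $\mathbf E\in\R^{n\times\ell}$ have columns $\x^a-\xh^\circ$, and put $\Gamma=\mathbf E^T\mathbf E/m$. Since $\A$ is independent of $\xs$ and the samples are conditionally independent,
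\begin{equation}\label{eq:up}
I(\A;\mathbf E)\le I(\D;S,\x^1,\dots,\x^\ell|\xs)\le o(\ell n)+\ell\,I(\x;\D|S,\xs).
\end{equation}
For a fixed matrix $\mathbf E$ and an independent copy $\A'$ of $\A$,
\[
\E\exp\{-\|\A'\mathbf E\|_F^2/(2\sigma^2)\}=\det(\Id_\ell+\Gamma/\sigma^2)^{-m/2}.
\]
The Donsker--Varadhan inequality therefore gives
\begin{equation}\label{eq:DV}
I(\A;\mathbf E)\ge\frac m2\E\log\det(\Id_\ell+\Gamma/\sigma^2)-\frac1{2\sigma^2}\E\|\A\mathbf E\|_F^2 .
\end{equation}
By~\eqref{eq:ymmse}, the term subtracted is $\frac{m\ell}2(1-\theta)+o(\ell n)$.

We claim that $\Gamma$ is within $o(\ell)$ of $(1/s_*-\sigma^2)\Id_\ell$ in expected trace norm. Replacing $\xh^\circ$ by $\xb$ changes $\Gamma$ by $o(\ell)$ in this norm, by Cauchy--Schwarz. After the replacement, each diagonal entry tends to $1/s_*-\sigma^2$ in $L^1$, by Theorem~\ref{thm:RS}(c). Each off-diagonal entry has second moment $\E\tr\Sigma^2/m^2$. The trace norm is at most $\sqrt\ell$ times the Frobenius norm, so the off-diagonal part contributes at most $\ell^{3/2}(\E\tr\Sigma^2)^{1/2}/m=O(\ell\alpha^{1/4})$. This proves the claim.

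The map $\Gamma\mapsto\log\det(\Id_\ell+\Gamma/\sigma^2)$ is $\sigma^{-2}$-Lipschitz in trace norm on positive semidefinite matrices. So the right side of~\eqref{eq:DV} equals
\[
\frac{m\ell}2(\theta-1-\log\theta)+o(\ell n)=\ell n\psi(s_*)+o(\ell n).
\]
With~\eqref{eq:up}, we get $I(\x;\D|S,\xs)\ge n\psi(s_*)-o(n)$. Finally, by Theorem~\ref{thm:RS}(a),
\[
I(\x;S|\xs)=I(\x;\D|\xs)+I(\x;S|\D,\xs)-I(\x;\D|S,\xs)\le n\Phi(s_*)-n\psi(s_*)+o(n).\qedhere
\]
\end{proof}

To prove (b), take $S=(W,\vv)$. Its two components are independent given $(\x,\xs,\D)$, and $\vv$ is a function of $\T$. By~\eqref{eq:leak},
\[
I(\x;S|\D,\xs)\le I(\x;W|\D,\xs)+I(\x;\vv|\D,\xs)=o(n),\qquad I(\D;S|\xs)\le H(W)+O(n^{7/4}).
\]
Lemma~\ref{lem:lock} gives $I(\x;W,\vv|\xs)\le n\I(s_*)+o(n)=I(\x;\vv|\xs)+o(n)$, as required. \qed

\section{Proof of Theorem~\ref{thm:RD}}\label{sec:RD}
Steps 1 and 2 prove that~\eqref{eq:RD} is necessary, and Step 3 proves that it is sufficient. We use two lemmas whose proofs are in Appendix~\ref{app}.

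\begin{lemma}\label{lem:id}
If $\mmse(X|Y_s,U_1)=\mmse(X|Y_s,U_1,U_2)$ for some $s>0$, then $X$ and $U_2$ are independent given $U_1$.
\end{lemma}

\begin{lemma}\label{lem:WZ}
Let $X-\bar V-U$ be a Markov chain with $\bar V,U$ finite-valued and $\E X^2<\infty$. Let $s_1\ge0$ and $R>I(\bar V;U)-I(U;Y_{s_1})$. There are maps $f_K$ on $K$ i.i.d.\ copies of $\bar V$, with at most $e^{KR}$ values, such that for every $s\ge s_1$ the per-entry MMSE satisfies
\[
\limsup_{K\to\infty}\mmse\big(X^K\,|\,f_K(\bar V^K),Y_s^K\big)\le\mmse(X|U,Y_s).
\]
\end{lemma}

Under \textbf{(B2)}, let $\vv$ be the vector that Theorem~\ref{thm:suff} attaches to the earlier batch. Since $\x$ is independent of $(\D',\vv)$ given $\x'$, the pairs $(x_i,v_i)$ are i.i.d.\ copies of $(X,V)$. Also $I(\x;W|\vv)\le I(\x';W|\vv)$. So under either \textbf{(B1)} or \textbf{(B2)}, every message of finite rate satisfies
\begin{equation}\label{eq:markov}
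I(\x;W|\vv)=o(n).
\end{equation}

\subsection{Step 1}
Suppose $(R,D)$ is achievable. The pair $(\x,W)$ need not be stable, so we take $J$ from Lemma~\ref{lem:split} with $\xs=W$. By~\eqref{eq:immse} and~\eqref{eq:markov},
\[
\frac12\int_0^\infty\big[\mmse(X|Y_s,V)-\mmse(\x|\Y_s,\vv,W,J)\big]ds\le\frac1nI(\x;W,J|\vv)\to0 .
\]
The integrand is nonnegative, its first term is continuous, and its second is monotone. So it tends to $0$ at $s_1:=1/\sigma^2$. Then $\E[\x|\Y_{s_1},\vv,W,J]\approx\E[\x|\Y_{s_1},\vv]$. By the law of large numbers, the loss of this estimator converges in $L^1$ to $\mmse(X|Y_{s_1},V)$.

Lemma~\ref{lem:split} now provides values $j_n$ such that $\log(1/P(J=j_n))=o(n)$ and such that the conditional law $Q=P(\cdot|J=j_n)$ has the following properties. The pair $(\x,W)$ satisfies \textbf{(A2)} and is concentrated, the decoder still attains $D$, and
\begin{equation}\label{eq:cell}
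\mmse_Q(\x|\Y_{s_1},\vv,W)\to\mmse(X|Y_{s_1},V).
\end{equation}
The functions $\frac1nI_Q(\x;\Y_s|W)$ are uniformly Lipschitz, so along a subsequence they converge to some $\I(s)$. Under $Q$, the pair $(\x,W)$ is then stable with potential $\Phi=\I+\psi$. Theorem~\ref{thm:RS}(b) gives
\begin{equation}\label{eq:dist}
\phi(s_+)\le D .
\end{equation}

\subsection{Step 2}
We work under $Q$ and use the auxiliary variable of Wyner and Ziv at the SNR $s_+$. Let $i$ be uniform on $\{1,\dots,n\}$. Let $\pi_n$ be the conditional law of $(x_i,v_i)$ given $i$, $W$, and all entries of $\Y_{s_+}$ except the $i$th. For a law $\pi$ of $(X,V)$, let $\mathsf i(s,\pi)$ denote $I(X;Y_s)$ under $\pi$.

For $r\le s_+$, the other entries of $\Y_r$ are degraded versions of those of $\Y_{s_+}$. Integrating the resulting MMSE inequality gives, for $s\le s_+$,
\begin{equation}\label{eq:c1}
\E\big[\mathsf i(s_+,\pi_n)-\mathsf i(s,\pi_n)\big]\le\I(s_+)-\I(s)+o(1).
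\end{equation}
Next, $\KL(Q_{\x\vv}\|P_{XV}^{\otimes n})\le\log(1/P(J=j_n))=o(n)$. Hence $\E\pi_n\to P_{XV}$ in total variation, and $\E\KL(Q_{\x\vv|W}\|P_{XV}^{\otimes n})\le nR+o(n)$. Relative entropy with respect to a product law is superadditive, so
\begin{equation}\label{eq:c2}
\begin{split}
n\,\E\big[\KL(\pi_n\|P_{XV})+\mathsf i(s_+,\pi_n)\big]&=\sum_{i}\E\KL(Q_{x_iv_i|W,\Y_{s_+}}\|P_{XV})\le\E\KL(Q_{\x\vv|W,\Y_{s_+}}\|P_{XV}^{\otimes n})\\
&=\E\KL(Q_{\x\vv|W}\|P_{XV}^{\otimes n})+I_Q(\x;\Y_{s_+}|W)\le nR+n\I(s_+)+o(n).
\end{split}
\end{equation}

The laws of $\pi_n$ are tight, so along a further subsequence $\pi_n$ converges in distribution to a random law $\pi$ with $\E\pi=P_{XV}$. Put $U=\pi$ and draw $(X,V)$ from $\pi$. The map $\mathsf i(s,\cdot)$ is weakly continuous on each set of laws with bounded second moment of $X$~\cite{WV}. It is at most $s/2$ times that moment, which is uniformly integrable by \textbf{(A2)}. So $\E\,\mathsf i(s,\pi_n)\to I(X;Y_s|U)$. We check the three required properties of $U$.

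\emph{Distortion.} By~\eqref{eq:c1}, $\Phi_U(s_+)-\Phi_U(s)\le\Phi(s_+)-\Phi(s)\le0$ for all $s\le s_+$. Hence $s_U\ge s_+$, and~\eqref{eq:dist} gives $\phi(s_U)\le D$.

\emph{Rate.} We have $\frac1nI_Q(\x;\Y_s|W)\le\frac1nI_Q(\x;\Y_s)\le\mathsf i(s,\E\pi_n)$, so $\Phi\le\Phi_0$. By~\eqref{eq:c2} and the lower semicontinuity of relative entropy,
\[
R\ge I(V;U)+\Phi_U(s_+)-\Phi(s_+)\ge I(V;U)+\min\Phi_U-\min\Phi_0 .
\]

\emph{Markov chain.} Since $s_+\le s_1$, the law $\pi_n$ is a function of $i$, $W$ and a degraded version of $\Y_{s_1}$. For every bounded continuous $g$, \eqref{eq:cell} therefore gives
\[
\E\big(X-g(Y_{s_1},V,U)\big)^2=\lim_n\E_Q\big(x_i-g([\Y_{s_1}]_i,v_i,\pi_n)\big)^2\ge\mmse(X|Y_{s_1},V).
\]
Such functions are dense in $L^2$. So $\mmse(X|Y_{s_1},V,U)=\mmse(X|Y_{s_1},V)$, and Lemma~\ref{lem:id} shows that $X-V-U$ is a Markov chain.

\subsection{Step 3}
Let $U$ satisfy~\eqref{eq:RD}. By a diagonal argument the achievable set is closed, so we may allow arbitrarily small losses in rate and distortion.

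\emph{Removing ties.} If $X$ and $V$ are independent given $U$, then $\Phi_U=\Phi_V$ has a unique minimizer. Otherwise, some finite quantization $\bar V$ of $V$ is not independent of $X$ given $U$. By Lemma~\ref{lem:id}, $\Phi_{(U,\bar V)}-\Phi_U$ is strictly decreasing. Append $\bar V$ to $U$ with a small probability $\epsilon$. The potential becomes $\Phi_U+\epsilon(\Phi_{(U,\bar V)}-\Phi_U)$, all of whose minimizers are at least $s_U$. The rate in~\eqref{eq:RD} grows by at most $\epsilon H(\bar V)$. So we may assume that the smallest minimizer $\underline s$ of $\Phi_U$ has $\phi(\underline s)\le D$.

\emph{Finite alphabets.} Replace $U$ by a fine finite quantization. Then let $\bar V$ be a fine quantization of $V$ into finitely many intervals, and generate $U$ from its conditional law given $\bar V$. Neither change increases $I(V;U)$. Under refinement, the first makes $I(U;Y_s)$ converge to its original value. So does the second, because the law of $(X,V,U)$ converges in total variation by martingale convergence. These functions of $s$ are uniformly Lipschitz, so the potentials converge uniformly on $(0,1/\sigma^2]$. Up to small losses, we may therefore assume that $X-\bar V-U$ is a Markov chain with $\bar V,U$ finite, that $\phi(\underline s)\le D$, and that
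\[
\min\Phi_U+a<\min\Phi_0,\qquad a:=I(\bar V;U)-R .
\]

\emph{The code.} Put $\Psi=\min(\Phi_0,\Phi_U+a)$. Its smallest minimizer is $\underline s$. The difference $\Phi_0(s)-\Phi_U(s)=I(U;Y_s)$ is continuous and nondecreasing. Redefine $s_1$ as the infimum of the $s$ at which this difference exceeds $a$. Then $\Psi=\Phi_0$ below $s_1$, $\Psi=\Phi_U+a$ above $s_1$, and $I(U;Y_{s_1})\ge a$.

Take $f_K$ from Lemma~\ref{lem:WZ}, with any rate above $R$. Form $W$ by quantizing $\vv$ and applying $f_K$ to consecutive blocks of length $K$, ignoring fewer than $K$ leftover entries. The pair $(\x,W)$ is block-i.i.d., hence stable. Call its potential $\Phi_K$.

By Lemma~\ref{lem:WZ} for $s>s_1$, and trivially for $s<s_1$, we have $\limsup_K\Phi_K'(s)\le\Psi'(s)$. Also $|\Phi_K'-\Psi'|\le\E X^2/2$. Hence, uniformly in $s\le\underline s$,
\[
\Phi_K(\underline s)-\Phi_K(s)\le\Psi(\underline s)-\Psi(s)+o(1)\qquad\text{as }K\to\infty .
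\]
For any small $\epsilon>0$ and large $K$, the right side is negative for all $s\le\underline s-\epsilon$. So every minimizer of $\Phi_K$ exceeds $\underline s-\epsilon$. By Theorem~\ref{thm:RS}(c), some decoder attains $\phi(\underline s-\epsilon)$. This completes the proof under \textbf{(B1)}.

Under \textbf{(B2)} the encoder does not have $\vv$. It applies the same code to the pseudo-data $\pp'$ of its batch, defined by~\eqref{eq:pd}, and obtains a message $W'$. We have $\pp'\approx\vv$ by Theorem~\ref{thm:suff}(a), and $V$ has a density. So the expected number of entries that are quantized differently is $o(n)$. Fano's inequality, applied to each block, gives $H(W|W')+H(W'|W)=o(n)$. By~\eqref{eq:addSI}, used twice, $(\x,W')$ is stable with the same potential $\Phi_K$. Theorem~\ref{thm:RS}(c) applies as before. \qed

\section{Conclusion}
We have determined the exact tradeoff between the rate of side information and the estimation error in compressed sensing with Gaussian matrices. The optimal SI is a quantized and binned version of a scalar observation of each entry. When the SI comes from an earlier batch, that observation is the pseudo-data, and no summary of subquadratic size is better. Along the way we showed that the replica formula and the Gaussian law of the pseudo-data require only information stability of the denoising problem and a moment bound.

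The results are information-theoretic. Neither the decoder in Theorem~\ref{thm:RD} nor the posterior mean in~\eqref{eq:pd} is claimed to be efficiently computable. Noiseless measurements, non-Gaussian matrices, and the exact value of summaries with $\Theta(n^2)$ bits are not treated here.

\appendix
\section{Various Technical Results}\label{app}

\subsection{Proof of Lemma~\ref{lem:row}}
Write $O=O(k,s)$, $\ee=\x-\xh(k,s)$ and $\tau=\sigma^2+\E\|\ee\|^2/m$. Let $\mathbf a$ and $w$ be the next row and noise entry. Let $p$ be the density of $\mathbf a^T\ee+w$ given $(\mathbf a,O)$. Let $\rho_u$ be the $\N(0,u)$ density, and put $q=\rho_\tau$. The variable $\mathbf a^T\ee+w$ has second moment $\tau$, so
\[
I(\x;y_{k+1}|\mathbf a,O)=\tfrac12\log(\tau/\sigma^2)-\E\KL(p\|q).
\]
This is the first claim, with $d(k,s)=\E\KL(p\|q)$.

Let $\ee'$ be an independent copy of $\ee$ given $O$. Averaging over $\mathbf a$ gives
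\[
\E\int(p-q)^2=\E\Big[\rho_{2\sigma^2+\|\ee-\ee'\|^2/m}(0)-2\rho_{\sigma^2+\tau+\|\ee\|^2/m}(0)+\rho_{2\tau}(0)\Big].
\]
We have $\E(\ee^T\ee')^2=\E\tr[\Cov(\x|O)^2]$. So for $\beta\le1$, the hypothesis puts all three variances within $C\sqrt\beta$ of $2\tau$ in $L^1$. Hence $\E\int(p-q)^2\le C\sqrt\beta$.

Now write $\KL(p\|q)=\int[p\log(p/q)-p+q]\,dz$. The integrand is at most $(p-q)^2/q$. It is also at most $C(1+z^2)p+q$, because $p\le(2\pi\sigma^2)^{-1/2}$. Use the first bound on $|z|\le L$ and the second elsewhere. Since $\E(\mathbf a^T\ee+w)^4\le C$, for $L\ge1$ we obtain
\[
d(k,s)\le Ce^{L^2/(2\sigma^2)}\sqrt\beta+C/L^2 .
\]
Choose $L$ large and then $\beta$ small. \qed

\subsection{Proof of Lemma~\ref{lem:id}}
Equality of the two errors means that the two posterior means agree almost surely. Given $(U_1,U_2)$, the variable $Y_s$ has a positive density. So, almost surely, the conditional laws of $X$ given $U_1$ and given $(U_1,U_2)$ have the same posterior mean function
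\[
y\mapsto\partial_y\log\int e^{yx-sx^2/2}\,\pi(dx).
\]
This function determines the probability measure $\pi$, by uniqueness of the Laplace transform. \qed

\subsection{Proof of Lemma~\ref{lem:WZ}}
Choose a finite quantization $\bar Y$ of $Y_{s_1}$ with $R>I(\bar V;U)-I(U;\bar Y)$. We use the finite-alphabet Wyner--Ziv scheme~\cite{WZ}, \cite[Sec.~11.3]{EGK}. It maps $\bar V^K$ to a codeword $U^K$ and to a bin index $f_K(\bar V^K)$ of rate $R$. The joint type of $(\bar V^K,U^K)$ converges in probability to the law of $(\bar V,U)$. With probability tending to one, $U^K$ can be recovered from the bin index and $\bar Y^K$.

For $s\ge s_1$, a decoder holding $Y_s^K$ can simulate $\bar Y^K$. Let it recover the codeword and output $g(U_i,Y_{s,i})$, where $g$ is bounded. Decoding failures contribute $o(1)$ to the mean square error. Given $\bar V^K$, the error with the true codeword has mean $\frac1K\sum_ie(\bar V_i,U_i)$, where
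\[
e(v,u)=\E\big[(X-g(u,Y_s))^2\,\big|\,\bar V=v\big].
\]
So the mean square error tends to $\E(X-g(U,Y_s))^2$. Taking the infimum over $g$ completes the proof. \qed

\end{document}
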